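\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ran}{Ran}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\s}[1]{\mathrm{#1}}

\title{Universality of the Controllability Problem\\ for Bimolecular Chemical Reactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which rate coefficients must be manipulated in order to control a mass action reaction? With controllability understood as the Lie algebra rank condition, we show that this problem is universal already for elementary reactions, whose steps turn one molecule into one or two into two and have no species on both sides. For every matrix $C(t)$ that is affine in $t$ with integer coefficients, we construct an elementary reaction with one input whose controllability distribution has codimension $\dim\ker C(t)$ in the stoichiometric space. Here the $t_j$ are ratios of rate coefficients, and the formula holds for all positive rate coefficients at all positive states. The obstructions are quadratic conservation laws created by catalytic cycles. We deduce that controllability for all rate coefficients is complete for the universal theory of the reals. It is NP-hard to tell whether one input works for all rate coefficients or at least $(\rank\gamma)^{1-\varepsilon}$ inputs are needed, where $\gamma$ is the stoichiometric matrix, although $\rank\gamma$ inputs always suffice. For generic rate coefficients, controllability is equivalent to Edmonds' problem on symbolic determinants up to quasi-polynomial reductions, and minimizing the number of inputs is NP-hard.
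\end{abstract}

{\bf Keywords}: mass action kinetics, controllability, Lie algebra, conservation laws, computational complexity

\section{Introduction}

A chemical reaction is steered by changing the rates of its steps, and only a few steps can be manipulated in practice. One would therefore like to read from the mechanism which steps to choose and how many are needed, preferably without knowing the rate coefficients. For linear systems with a given zero pattern, questions of this kind have efficient answers in terms of graphs, matchings and matroids \cite{Lin,Murota,LSB}.

For reactions, local controllability at a positive equilibrium was obtained in \cite{Farkas} with every rate coefficient as an input. Drexler and T\'oth \cite{DT} used the Lie algebra rank condition and asked for the smallest number of inputs. They bounded it from above by the rank of the stoichiometric matrix $\gamma$ and from below by counting initializer steps and classes, and they showed that one input is enough for consecutive reactions. Temperature and inflow were taken as inputs in \cite{DVT}. For other nonlinear networks, a graph criterion is given in \cite{AAM} when the nonlinearities may be chosen freely, and hypergraph conditions, some necessary and some sufficient, are given in \cite{Pickard} for homogeneous polynomial systems with independent coefficients. Quadratic and polynomial first integrals of kinetic equations were studied in \cite{NagyToth,Desoeuvres}.

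Several hardness results are also known. Choosing the fewest actuators for a numerically given linear system is NP-hard \cite{Olshevsky}. Steering is NP-hard to decide for bilinear systems, while their rank condition can be tested in polynomial time \cite{Sontag}. These results use prescribed numerical coefficients. In a reaction every step has its own free rate coefficient, so one might expect a combinatorial theory as in the linear structured case.

We show that the problem of \cite{DT} instead contains the rank problem for arbitrary symbolic matrices. This already happens in elementary reactions, in which every step turns one molecule into one or two into two, and no species occurs on both sides of a step. Throughout, controllability means the rank condition used in \cite{DT}. We make no claim about steering between arbitrary states.

Section \ref{sec:prelim} fixes the model. In Section \ref{sec:cycles} we compute the dimension of the controllability distribution for a family of elementary reactions built from catalytic cycles. In Section \ref{sec:one} we prove the main theorem: with a single input, the codimension can be made equal to the nullity of any given affine matrix with integer coefficients, evaluated at ratios of rate coefficients. A reversible version holds almost everywhere if direct catalysts and trimolecular steps are allowed. In Section \ref{sec:decide} we show that controllability for all rate coefficients is complete for the universal theory of the reals, and that controllability for generic ones is equivalent to Edmonds' problem up to quasi-polynomial reductions. In Section \ref{sec:min} we show that the smallest number of inputs that works for all rate coefficients cannot be approximated in polynomial time within a factor $(\rank\gamma)^{1-\varepsilon}$ unless $\mathrm{P}=\mathrm{NP}$. In this sense the upper bound of \cite{DT} is essentially the best that can be computed efficiently. The generic minimum is NP-hard as well. Examples follow in Section \ref{sec:examples} and a discussion in Section \ref{sec:discuss}.

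\section{Mass action kinetics and the rank condition}\label{sec:prelim}

\subsection{The kinetic differential equation}

A reaction has $M$ species and $R$ steps. Step $r$ has a reactant vector $\alpha_r$ and a product vector $\beta_r$ in $\mathbb{Z}_{\ge0}^M$, and a rate coefficient $k_r>0$. The vectors $\gamma_r=\beta_r-\alpha_r$ are the columns of $\gamma$, and the concentrations obey
\begin{equation}
\dot x=f(x)=\sum_r k_r\,x^{\alpha_r}\gamma_r .
\end{equation}
For a species $\s Z$, we write $x_{\s Z}$ for its concentration and $e_{\s Z}$ for its unit vector. A species with the same nonzero coefficient on both sides of a step is a direct catalyst of that step.

\begin{Def}
A reaction is \emph{elementary} if every step has one molecule on each side or two molecules on each side, and no species occurs on both sides of a step.
\end{Def}

An elementary reaction conserves the total concentration and has no direct catalysts.

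\subsection{The controllability distribution}

Let $I$ be the set of steps whose rate coefficients are control inputs. A vector field $\tau$ acts on a function by $\tau\varphi=\varphi'\tau$. The bracket $[\tau,\sigma]=\sigma'\tau-\tau'\sigma$ satisfies $[\tau,\sigma]\varphi=\tau(\sigma\varphi)-\sigma(\tau\varphi)$. We work on the positive orthant, and all modules of vector fields are over the ring of real Laurent polynomials in $x$.

\begin{Def}
The \emph{controllability distribution} $\Delta_I$ is the smallest module that contains $x^{\alpha_i}\gamma_i$ for $i\in I$, is closed under brackets, and is invariant under $[f,\cdot]$. The reaction is \emph{controllable at $x$} if $\dim\Delta_I(x)=\rank\gamma$. It is \emph{controllable} if this holds at almost every positive $x$.
\end{Def}

This is the notion of \cite{DT}. The input steps are included in $f$ with arbitrary positive coefficients, which does not change $\Delta_I$. Controllability at $x$ means that the states reachable from $x$ at a fixed small time have nonempty interior in $x+\Ran\gamma$ \cite{SJ}.

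Monomials are invertible, so $\gamma_i\in\Delta_I$ for $i\in I$. By the Jacobi identity, $\Delta_I$ is generated by the vectors obtained from these $\gamma_i$ by bracketing repeatedly with $f$ and with the $\gamma_j$, $j\in I$. We will use two simple rules.

\begin{Lem}\label{lem:rules}
\begin{enumerate}
\item If $w\in\Delta_I$ is constant and $\tau\in\Delta_I\cup\{f\}$, then the directional derivative $\partial_w\tau$ is in $\Delta_I$.
\item If $fH=0$ and $\gamma_iH=0$ for all $i\in I$ on an open set, then $\tau H=0$ there for every $\tau\in\Delta_I$.
\end{enumerate}
\end{Lem}
\begin{proof}
We have $\partial_w\tau=[w,\tau]$. The fields that annihilate $H$ form a module closed under brackets, which contains $f$ and the $\gamma_i$.
\end{proof}

\section{Controllability of reactions built from catalytic cycles}\label{sec:cycles}

The building block is the cycle
\[
\s X+\s A\xrightarrow{\lambda}\s B+\s P,\qquad \s X+\s B\xrightarrow{\mu}\s A+\s Q .
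\]
It does not change the size $x_{\s A}+x_{\s B}$ of the pool $\{\s A,\s B\}$. The derivative of $x_{\s P}/\lambda+x_{\s Q}/\mu$ is exactly $x_{\s X}(x_{\s A}+x_{\s B})$, whatever $\lambda$ and $\mu$ are. Integrals of such products, familiar from Brockett's nonholonomic integrator \cite{Brockett}, are related by integration by parts. We arrange many cycles so that these relations encode a given system of linear equations.

\begin{Def}
A \emph{scheme} consists of the following data.
\begin{enumerate}
\item Vectors $v_1,\dots,v_p\in\mathbb{Z}^d$, one for each \emph{pool}. The first $d$ are the unit vectors. Each later $v_m$ is given as the sum of two earlier ones, or as the difference of two earlier ones with distinct indices. We write this \emph{relation} as $v_{m_0}=v_{m_1}+v_{m_2}$, where $m_0\notin\{m_1,m_2\}$ and $m$ is the largest of the three indices.
\item Nonempty sets $\Phi_1,\dots,\Phi_s\subseteq\{1,\dots,p\}$, one for each \emph{substrate}, where $s\ge p$ and $\Phi_l=\{l\}$ for $l\le p$.
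\item A set $E\subseteq\{1,\dots,p\}\times\{1,\dots,s\}$.
\end{enumerate}
\end{Def}

The reaction of a scheme has a species $\s Y$, substrates $\s X_l$, species $\s A_m,\s B_m,\s T_m$ for every pool, species $\s T'_m$ for $d<m\le p$, and products $\s P_{ml},\s Q_{ml}$ for $(m,l)\in E$. List all the $\s X_l$, $\s T_m$ and $\s T'_m$ as $\s F_1,\dots,\s F_L$, with $\s F_1=\s X_1$. The steps are
\begin{align}
&\s Y\to\s F_1, &&\tag{R0}\\
&2\s F_j\to2\s F_{j+1}, && 1\le j<L,\tag{R1}\\
&\s T_m+\s A_m\to\s F_1+\s B_m, && 1\le m\le p,\tag{R2}\\
&\s T'_m+\s A_{m_0}\to\s A_{m_1}+\s A_{m_2}, && d<m\le p,\tag{R3}\\
&\s X_l\xrightarrow{\kappa_{ml}}\s A_m, && m\in\Phi_l,\tag{R4}\\
&\s X_l+\s A_m\xrightarrow{\lambda_{ml}}\s B_m+\s P_{ml},\quad
 \s X_l+\s B_m\xrightarrow{\mu_{ml}}\s A_m+\s Q_{ml}, && (m,l)\in E.\tag{R5}
\end{align}
We call (R0) step $0$. Every step has its own rate coefficient, and we put $\kappa_{ml}=0$ for $m\notin\Phi_l$.

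The reaction is elementary. Using (R0), (R1), (R4), (R2) and (R5) in turn, we find $e_{\s Z}-e_{\s Y}\in\Ran\gamma$ for every species $\s Z$. Hence $\Ran\gamma$ is the hyperplane of vectors with coordinate sum zero, and $\rank\gamma=M-1$.

Step $0$ is the only initializer in the sense of \cite{DT}, that is, the only step whose reactants occur in no other step. It has to be an input. Indeed, if $0\notin I$, then the fields with zero $\s Y$-component contain the $\gamma_i$, $i\in I$, and are preserved by brackets and by $[f,\cdot]$, so they contain $\Delta_I$.

We use the notation
\begin{gather*}
\xi_l=x_{\s X_l},\qquad \eta_m=x_{\s A_m}+x_{\s B_m},\qquad
\theta_{ml}=\frac{x_{\s P_{ml}}}{\lambda_{ml}}+\frac{x_{\s Q_{ml}}}{\mu_{ml}},\\
z=\sum_m\eta_mv_m,\qquad c_l=\sum_m\kappa_{ml}v_m .
\end{gather*}
The vectors $c_1,\dots,c_d$ are positive multiples of the unit vectors of $\RR^d$. Only (R4) changes $z$, and only (R5) changes the $\theta_{ml}$, so
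\begin{equation}\label{eq:ztheta}
fz=\sum_l\xi_lc_l,\qquad f\theta_{ml}=\xi_l\eta_m .
\end{equation}

\begin{Def}
Let $\cS_I$ be the space of symmetric bilinear forms $S$ on $\RR^d$ such that
\begin{enumerate}
\item[(i)] $S(v_m,c_l)=0$ if $(m,l)\notin E$, or if one of the two steps (R5) of $(m,l)$ is in $I$;
\item[(ii)] $S(v_m,\cdot)=0$ if some step $\s X_l\to\s A_m$ is in $I$.
\end{enumerate}
For $S\in\cS_I$ put
\begin{equation}\label{eq:H}
H_S=\tfrac12S(z,z)-\sum_{(m,l)\in E}S(v_m,c_l)\,\theta_{ml}.
\end{equation}
\end{Def}

These functions are conserved however the inputs are varied.

\begin{Lem}\label{lem:laws}
Every field of $\Delta_I$ annihilates $H_S$ for $S\in\cS_I$. At every $x$, the linear map $S\mapsto dH_S(x)|_{\Ran\gamma}$ is injective.
\end{Lem}
\begin{proof}
By \eqref{eq:ztheta} and (i),
\[
fH_S=\sum_{m,l}\xi_l\eta_mS(v_m,c_l)-\sum_{(m,l)\in E}\xi_l\eta_mS(v_m,c_l)=0 .
\]
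The steps (R0)--(R3) change neither $z$ nor any $\theta_{ml}$. An input step (R4) has $\gamma_iH_S=S(z,v_m)$, which is zero by (ii). For an input step (R5), $\gamma_iH_S$ is a multiple of $S(v_m,c_l)$, which is zero by (i). Lemma \ref{lem:rules} gives the first claim.

The value of $dH_S$ on $e_{\s P_{ml}}-e_{\s Y}$ is $-S(v_m,c_l)/\lambda_{ml}$. If all these values vanish, then $S(v_m,c_l)=0$ for all $m$ and $l$, so $S=0$.
\end{proof}

To show that there is no other obstruction, we first produce enough fields in $\Delta_I$. Taking highest derivatives along constant directions is a device of Jurdjevic and Kupka \cite{JK}.

\begin{Lem}\label{lem:fields}
Let $0\in I$. Then $\Delta_I$ contains
\begin{enumerate}
\item the vectors $\gamma_r$ of all steps (R0)--(R3);
\item fields $h_1,\dots,h_s$ with $h_l\eta_m=\kappa_{ml}$ and $h_l\theta_{ml'}=\delta_{ll'}\eta_m$;
\item every vector of $\Ran\gamma$ that annihilates all $\eta_m$ and $\theta_{ml}$.
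\end{enumerate}
\end{Lem}
\begin{proof}
(1) Put $w_j=e_{\s F_j}-e_{\s Y}$, so that $w_1=\gamma_0\in\Delta_I$. For $j<L$, the only step whose rate is quadratic along $w_j$ is $2\s F_j\to2\s F_{j+1}$. If its coefficient is $k_r$, then $\partial_{w_j}^2f=4k_r(w_{j+1}-w_j)$. By Lemma \ref{lem:rules} and induction, every $w_j$ is in $\Delta_I$.

Let $r$ be a step (R2) or (R3), with reactants $\s F_j$ and $\s A_m$. It is the only step outside (R1) that consumes $\s F_j$. Modulo the module generated by $w_1,\dots,w_L$, we therefore have $\partial_{w_j}f=k_rx_{\s A_m}\gamma_r$. Thus $\gamma_r\in\Delta_I$.

(2) Let $h_l$ be the derivative of $f$ along $e_{\s X_l}-e_{\s Y}$. The function $f\eta_m$ is $\sum_l\kappa_{ml}\xi_l$ plus terms that involve neither the $\xi_l$ nor $x_{\s Y}$. Together with \eqref{eq:ztheta}, this gives the two formulas.

(3) By (R2), $o_m=e_{\s B_m}-e_{\s A_m}$ is in $\Delta_I$. If $\gamma'$ and $\gamma''$ are the vectors of the two steps (R5) of $(m,l)$, then
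\[
\partial_{o_m}h_l=\mu_{ml}\gamma''-\lambda_{ml}\gamma'\in\Delta_I .
\]
These $|E|$ vectors, the $o_m$ and the $w_j$ are linearly independent, and they annihilate all $\eta_m$ and $\theta_{ml}$. The $p+|E|$ linear functions $\eta_m,\theta_{ml}$ are independent on $\Ran\gamma$, whose dimension is $L+2p+2|E|$. So the $L+p+|E|$ vectors found span their common kernel.
\end{proof}

\begin{Thm}\label{thm:formula}
Consider the reaction of a scheme, and let $0\in I$. For all positive rate coefficients and every positive $x$,
\[
\dim\Delta_I(x)=\rank\gamma-\dim\cS_I .
\]
\end{Thm}
\begin{proof}
Let $\omega$ be a linear functional on $\Ran\gamma$ that vanishes on $\Delta_I(x)$. By Lemma \ref{lem:laws}, it is enough to show that $\omega=dH_S(x)$ for some $S\in\cS_I$. By part (3) of Lemma \ref{lem:fields},
\[
\omega=\sum_m\zeta_m\,d\eta_m+\sum_{(m,l)\in E}\Lambda_{ml}\,d\theta_{ml}
\]
with real coefficients. Put $\Lambda_{ml}=0$ for $(m,l)\notin E$.

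Suppose that a constant vector $w\in\Delta_I$ annihilates every $\theta_{ml}$, and let $a_m=w\eta_m$. Then $[w,h_l]\eta_m=0$ and $[w,h_l]\theta_{ml'}=\delta_{ll'}a_m$. Applying $\omega$ to $w$ and to $[w,h_l]$ gives
\begin{equation}\label{eq:const}
\sum_ma_m\zeta_m=0,\qquad \sum_ma_m\Lambda_{ml}=0\quad(1\le l\le s).
\end{equation}
For the steps (R3), this says that $\zeta$ and each column of $\Lambda$ satisfy the relations of the scheme. These relations determine all entries from the first $d$. Hence there are $y_0,y_1,\dots,y_s\in\RR^d$ with
\[
\zeta_m=v_m\cdot y_0,\qquad \Lambda_{ml}=v_m\cdot y_l .
\]

The field $[h_l,h_{l'}]$ annihilates every $\eta_m$, and it sends $\theta_{mj}$ to $\delta_{l'j}\kappa_{ml}-\delta_{lj}\kappa_{ml'}$. Applying $\omega$ gives
\begin{equation}\label{eq:sym}
c_l\cdot y_{l'}=c_{l'}\cdot y_l\qquad\text{for all }l,l'.
\end{equation}
Define a matrix $S$ by $Sc_l=-y_l$ for $l\le d$. By \eqref{eq:sym} it is symmetric. For any $l'$ and $l\le d$, the same equation gives $c_l\cdot y_{l'}=-c_{l'}\cdot Sc_l=-c_l\cdot Sc_{l'}$. Therefore $y_{l'}=-Sc_{l'}$ for every $l'$, and
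\[
\Lambda_{ml}=-S(v_m,c_l)\qquad\text{for all }m,l.
\]
The equations $\omega(h_l)=0$ now read $c_l\cdot(y_0-Sz)=0$, so $y_0=Sz$. Thus $\omega$ is the differential of the expression \eqref{eq:H}.

It remains to check that $S\in\cS_I$. We have $\Lambda_{ml}=0$ outside $E$. If a step (R5) of $(m,l)$ is an input, then applying $\omega$ to its vector gives $\Lambda_{ml}=0$ as well. This is (i). If a step $\s X_l\to\s A_m$ is an input, then \eqref{eq:const} applied to its vector gives $\Lambda_{ml'}=0$ for all $l'$. This is (ii).
\end{proof}

\section{Controllability with a single control input}\label{sec:one}

We now choose the scheme so that the conditions on $S$ become a prescribed linear system.

\begin{Thm}[Universality]\label{thm:univ}
Let $C(t)=C_0+t_1C_1+\dots+t_qC_q$, where the $C_j$ are integer matrices of the same size. One can construct in polynomial time an elementary reaction, with an input step $0$ and $2q$ further distinguished steps with coefficients $\kappa_j,\kappa_j'$, such that for all positive rate coefficients and every positive $x$
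\begin{equation}\label{eq:univ}
\dim\Delta_{\{0\}}(x)=\rank\gamma-\dim\ker C(t),\qquad t_j=\kappa_j'/\kappa_j .
\end{equation}
The reaction has exactly one initializer, and $\rank\gamma=M-1$.
\end{Thm}
\begin{proof}
Let $C(t)$ have $n$ columns, and let $d=(q+1)(n+1)$. Denote the unit vectors of $\RR^d$ by $a_j$ and $b_{ji}$, where $0\le j\le q$ and $1\le i\le n$. Put $a=a_0-\sum_{j\ge1}a_j$. For each row index $\nu$ put
\[
r_\nu=\sum_i\Big(C_0-\sum_{j\ge1}C_j\Big)_{\nu i}b_{0i}+\sum_{j\ge1}\sum_i(C_j)_{\nu i}\,b_{ji}.
\]
Every integer vector is the difference of two vectors with positive entries. These can be built from the unit vectors by doubling and adding, in a number of operations polynomial in their binary length. So there is a list $v_1,\dots,v_p$ of polynomial size that contains $a$, every $r_\nu$ and every $b_{ji}-b_{0i}$ with $j\ge1$, in distinct positions.

For $1\le j\le q$, add a substrate $p+j$ that feeds the pools of $a_j$ and $a_0$, with coefficients $\kappa_j$ and $\kappa_j'$. Then $c_{p+j}=\kappa_j(a_j+t_ja_0)$, while $c_l$ is a positive multiple of $v_l$ for $l\le p$. Each of the following conditions is therefore equivalent to an equation $S(v_m,c_l)=0$:
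\begin{enumerate}
\item[(a)] $S(a_j,a_{j'})=0$ and $S(b_{ji},b_{j'i'})=0$ for all indices;
\item[(b)] $S(b_{ji}-b_{0i},\,a_0)=0$ for $j\ge1$;
\item[(c)] $S(b_{j'i},\,a_j)=0$ for $j\ge1$ and $j'\ne j$;
\item[(d)] $S(b_{ji},\,a_j+t_ja_0)=0$ for $j\ge1$;
\item[(e)] $S(r_\nu,\,a)=0$ for all $\nu$.
\end{enumerate}
Let $E$ be the complement of the set of pairs $(m,l)$ so obtained. Then $\cS_{\{0\}}$ is the solution space of (a)--(e).

The symmetric forms satisfying (a)--(d) are freely parametrized by the numbers $y_i=S(b_{0i},a_0)$. Indeed, $S(b_{ji},a_0)=y_i$ for all $j$, $S(b_{ji},a_j)=-t_jy_i$ for $j\ge1$, and all other pairings of unit vectors vanish. It follows that $S(b_{0i},a)=y_i$ and $S(b_{ji},a)=(1+t_j)y_i$ for $j\geq 1$. Hence
\[
S(r_\nu,a)=\Big(\Big(C_0-\sum_{j\ge1}C_j\Big)y+\sum_{j\ge1}(1+t_j)C_jy\Big)_\nu=(C(t)y)_\nu .
\]
So $\cS_{\{0\}}$ is isomorphic to $\ker C(t)$, and Theorem \ref{thm:formula} applies.
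\end{proof}

The same construction describes families of input sets. Put the pairs of (e) back into $E$, and let $\rho_\nu$ be a step of the cycle that belongs to row $\nu$. By Theorem \ref{thm:formula}, the inputs $\{0\}\cup\{\rho_\nu:\nu\in J\}$ control the reaction exactly when the rows of $C(t)$ indexed by $J$ have rank $n$.

The rate coefficients at which control is lost can also be prescribed.

\begin{Thm}\label{thm:variety}
Let $\psi_1,\psi_2,\dots$ be finitely many integer polynomials in $t_1,\dots,t_q$. There is an elementary reaction with one input that is controllable at no positive point if the ratios $t_j=\kappa'_j/\kappa_j$ form a common zero of the $\psi_\nu$, and at every positive point otherwise. For polynomials of degree at most two it can be constructed in polynomial time.
\end{Thm}
\begin{proof}
Take one unknown $y_\pi$ for each monomial $\pi$ in $t$ up to the largest degree that occurs. For each $\pi\ne1$, choose a variable $t_j$ dividing $\pi$ and impose $y_\pi=t_jy_{\pi/t_j}$. For each $\psi_\nu=\sum_\pi\psi_{\nu\pi}\pi$, impose $\sum_\pi\psi_{\nu\pi}y_\pi=0$. This is a system $C(t)y=0$. Its first equations force $y_\pi=\pi(t)y_1$, so it has a nonzero solution exactly at the common zeros. Apply Theorem \ref{thm:univ}.
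\end{proof}

The reactions used so far are irreversible. Reversibility alone does not remove the phenomenon.

\begin{Thm}\label{thm:rev}
For $C(t)$ as in Theorem \ref{thm:univ}, one can construct in polynomial time a reversible reaction for which \eqref{eq:univ} holds for all positive rate coefficients at almost every positive $x$. Its steps preserve the number of molecules and have at most three molecules on each side. Some of them have direct catalysts.
\end{Thm}
\begin{proof}
Take the same scheme. Omit the species $\s B_m$ and $\s T_m$ and the steps (R2) and (R5), and form the list $\s F_j$ from the $\s X_l$ and $\s T'_m$. Make (R0), (R1), (R3) and (R4) reversible, and put $\eta_m=x_{\s A_m}$. Add pairs of steps $\s P_\iota\rightleftharpoons\s Q_\iota$, with coefficients $\lambda_\iota,\mu_\iota$, of two kinds. For $\iota=(m,l)\in E$ the pair has the direct catalysts $\s X_l+\s A_m$. For each unordered pair of pools $\iota=\{m,m'\}$, with $m=m'$ allowed, it has the direct catalysts $\s A_m+\s A_{m'}$.

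We work where $\lambda_\iota x_{\s P_\iota}\ne\mu_\iota x_{\s Q_\iota}$ for all $\iota$, and put
\[
\theta_\iota=-\frac{\log|\lambda_\iota x_{\s P_\iota}-\mu_\iota x_{\s Q_\iota}|}{\lambda_\iota+\mu_\iota}.
\]
Then $f\theta_{ml}=\xi_l\eta_m$ and $f\theta_{\{m,m'\}}=\eta_m\eta_{m'}$. Also $fz=\sum_l\xi_lc_l-D\eta$, where the constant matrix $D$ comes from the reverse steps of (R4). For $S\in\cS_{\{0\}}$, expand the quadratic form $S(z,D\eta)$ as $\sum_{m\le m'}\sigma_{mm'}\eta_m\eta_{m'}$. Then
\[
\tilde H_S=H_S+\sum_{m\le m'}\sigma_{mm'}\theta_{\{m,m'\}}
\]
is annihilated by $f$ and $\gamma_0$, hence by $\Delta_{\{0\}}$. Since $d\theta_\iota(e_{\s Q_\iota}-e_{\s P_\iota})\neq0$, the map $S\mapsto d\tilde H_S(x)|_{\Ran\gamma}$ is injective, as in Lemma \ref{lem:laws}.

Parts (1) and (2) of Lemma \ref{lem:fields} keep their proofs. The only change is that $\partial^2_{w_j}f$ gains a multiple of $w_{j-1}-w_j$ for $j>1$, which is already in $\Delta_{\{0\}}$. On $\Ran\gamma$, the common kernel of the $d\eta_m$ and $d\theta_\iota$ is now spanned by the $w_j$.

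Let $\omega$ be a functional on $\Ran\gamma$ that vanishes on $\Delta_{\{0\}}(x)$. The $h_l$, the vectors of (R3) and their brackets annihilate every $\theta_{\{m,m'\}}$. So the proof of Theorem \ref{thm:formula} gives an $S\in\cS_{\{0\}}$ with
\[
\omega-d\tilde H_S=\sum_{m\le m'}\Theta_{mm'}\,d\theta_{\{m,m'\}} .
\]
The left-hand side vanishes on $\Delta_{\{0\}}(x)$. For $l\le l'\le p$ we have
\[
[h_l,[h_{l'},f]]\,\theta_{\{m,m'\}}=h_lh_{l'}(\eta_m\eta_{m'})=\kappa_{ml}\kappa_{m'l'}+\kappa_{ml'}\kappa_{m'l},
\]
which is nonzero exactly when $\{m,m'\}=\{l,l'\}$. Hence $\Theta=0$ and $\omega=d\tilde H_S$. The codimension is therefore $\dim\cS_{\{0\}}=\dim\ker C(t)$.
\end{proof}

Every positive $t$ is compatible with detailed balance in this reaction: give each step the same coefficient as its reverse.

\section{Deciding whether a reaction is controllable}\label{sec:decide}

We now consider arbitrary mass action reactions, with stoichiometric coefficients written in unary. To complement the lower bounds that follow from Theorem \ref{thm:univ}, we reduce controllability to the nonvanishing of one polynomial.

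The link between the rank condition and linearization along a generic trajectory is known, see \cite{CMP,Coron}, and power series were used in a similar way for observability in \cite{Sedoglavic}. We include a proof of the form needed here. Take indeterminates $u_{ij}$, $i\in I$, $j\ge0$, and let $\FF=\RR(x,u)$. Let $\delta$ be the derivation of $\FF$ with
\[
\delta x=f+\sum_{i\in I}u_{i0}\gamma_i,\qquad \delta u_{ij}=u_{i,j+1},
\]
and put $\nabla\tau=\delta\tau-f'\tau$ for $\tau\in\FF^M$.

\begin{Lem}\label{lem:lin}
For fixed $k$ and almost every positive $x$, $\dim\Delta_I(x)$ equals the rank over $\FF$ of the vectors $\nabla^j\gamma_i$, $i\in I$, $0\le j<M$.
\end{Lem}
\begin{proof}
Let $V$ be their span. The increasing spans of the $\nabla^j\gamma_i$ are constant once they stop growing, so $\nabla V\subseteq V$. For $\tau\in\Delta_I$ we have $\nabla\tau=[f,\tau]+\sum_iu_{i0}[\gamma_i,\tau]$. Hence $\FF\Delta_I$ is invariant under $\nabla$ and contains $V$.

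Conversely, $V$ is invariant under $\partial/\partial u_{ij}$ for large $j$, because its generators do not involve $u_{ij}$. The commutators
\[
\Big[\frac{\partial}{\partial u_{i,j+1}},\nabla\Big]=\frac{\partial}{\partial u_{ij}},\qquad
\Big[\frac{\partial}{\partial u_{i0}},\nabla\Big]=\partial_{\gamma_i}
\]
show by downward induction that $V$ is invariant under every $\partial/\partial u_{ij}$ and under $\partial_{\gamma_i}=[\gamma_i,\cdot]$. It is then also invariant under
\[
[f,\cdot]=\nabla-\sum_iu_{i0}\partial_{\gamma_i}-\sum_{i,j}u_{i,j+1}\frac{\partial}{\partial u_{ij}} .
\]
So $V$ contains the generators of $\Delta_I$, and $V=\FF\Delta_I$.
\end{proof}

\begin{Lem}\label{lem:G}
From a reaction and $I$ one can compute in polynomial time a division-free arithmetic circuit of polynomially bounded formal degree for an integer polynomial $G(k,y)$, with the following property. The reaction is controllable for the coefficients $k$ if and only if $G(k,\cdot)\not\equiv0$.
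\end{Lem}
\begin{proof}
Let $y$ consist of $x$ and the $u_{ij}$ with $j<M$. Solve
\[
\dot x=f(x)+\sum_iu_i\gamma_i,\qquad \dot\Psi=-\Psi f'(x)
\]
in formal power series. The initial values are $x$ and the identity matrix, and $u_{ij}$ is the $j$th derivative of $u_i$ at zero. Since $\frac{d}{dt}(\Psi\tau)=\Psi\nabla\tau$, the $j$th derivative of $\Psi\gamma_i$ at zero is $\nabla^j\gamma_i$. The Leibniz rule computes the first $M$ derivatives of $x$ and $\Psi$ with polynomially many operations. Each differentiation raises the formal degree by at most a constant multiple of the largest order of a step, even if the integer constants are counted as variables.

The vectors $\nabla^j\gamma_i$ take values in $\Ran\gamma$. Choose $\rank\gamma$ independent rows of $\gamma$, and let $\mathcal K$ consist of the same rows of the matrix with columns $\nabla^j\gamma_i$, $i\in I$, $j<M$. Put $G=\det(\mathcal K\mathcal K^\top)$, computed without division as in \cite{Berkowitz}. Lemma \ref{lem:lin} gives the claim.
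\end{proof}

In particular, a reaction that is controllable for one positive $k$ is controllable for all $k$ outside a proper algebraic set. We then call it \emph{generically controllable}. Edmonds' problem \cite{Edmonds} asks whether $\det C(t)\not\equiv0$ for a square matrix $C(t)$ as in Theorem \ref{thm:univ}.

\begin{Thm}\label{thm:generic}
Edmonds' problem reduces in deterministic polynomial time to generic controllability of elementary reactions with one input. Generic controllability of arbitrary reactions and input sets is in RP (randomized polynomial time), and it reduces to Edmonds' problem in deterministic quasi-polynomial time.
\end{Thm}
\begin{proof}
The first claim follows from Theorem \ref{thm:univ}, because a nonzero polynomial is nonzero at some positive point.

Generic controllability means $G\not\equiv0$. Evaluate $G$ at random integers between $1$ and twice its formal degree. If $G\not\equiv0$, the value is nonzero with probability at least $1/2$ \cite{Schwartz}. The bound on the formal degree keeps all intermediate integers of polynomial length.

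Finally, a circuit of polynomial size and formal degree can be converted into a formula of quasi-polynomial size \cite{VSBR}, and a formula into the determinant of a matrix of polynomially related size whose entries are variables or constants \cite{Valiant}.
\end{proof}

Thus a criterion for generic controllability that can be checked in deterministic polynomial time would give such an algorithm for Edmonds' problem. We know of none; a deterministic subexponential identity test is reported in \cite{Goel}.

The criteria of \cite{DT} are meant to hold for all rate coefficients, and this version of the problem is harder. The class $\exists\RR$ consists of the problems that reduce in polynomial time to the truth of existential sentences over the reals. It contains NP, and real solvability of a system of quadratic equations with integer coefficients is complete for it \cite{SS}. The complements of its problems form $\forall\RR$.

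\begin{Thm}\label{thm:all}
Deciding whether a reaction with given inputs is controllable for all positive rate coefficients is $\forall\RR$-complete. It remains so for elementary reactions with one input.
\end{Thm}
\begin{proof}
In a system of quadratic equations, replace each unknown by the difference of two positive unknowns. Theorem \ref{thm:variety} gives a reaction that is controllable for all $k$ exactly when the system has no solution. This proves hardness.

For membership we must express the statement ``$G(k,\cdot)\equiv0$ for some $k>0$'' by a short existential sentence. We follow the method of Koiran \cite{Koiran}. Let $n$ be the number of variables in $y$. Let $\mathcal B\subseteq(\RR^n)^{R+1}$ be the set of tuples $(y^0,\dots,y^R)$ for which some $k$ satisfies
\[
G(k,\cdot)\not\equiv0,\qquad G(k,y^0)=\dots=G(k,y^R)=0 .
\]
For each $k$ these tuples form a set of dimension at most $(R+1)(n-1)$. Hence $\dim\mathcal B\le R+(R+1)(n-1)<(R+1)n$.

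The set $\mathcal B$ has an existential definition with polynomially many variables, in which the degrees and the coefficient lengths are polynomially bounded. By singly exponential quantifier elimination \cite[Theorem 14.16]{BPR}, it has a quantifier-free description by integer polynomials with degrees and coefficient lengths at most $2^N$, where $N\geq1$ is a fixed polynomial in the input size. As $\mathcal B$ has empty interior, each of its points is a zero of one of the nonzero polynomials in this description.

None of these polynomials vanishes at the tuple whose $\nu$th scalar coordinate is $2^{2^{(N+1)\nu}}$. Indeed, substituting $b^{2^{(N+1)(\nu-1)}}$ for the $\nu$th variable keeps distinct monomials distinct, and $b=2^{2^{N+1}}$ exceeds the Cauchy bound for the roots of the resulting polynomial in $b$. This tuple $(y^0,\dots,y^R)$ is therefore outside $\mathcal B$. So $G(k,\cdot)\equiv0$ holds if and only if $G(k,y^j)=0$ for $0\le j\le R$.

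The tuple is obtained from $2$ by polynomially many squarings. One existential variable for each squaring and for each gate of the $R+1$ copies of the circuit gives the required sentence.
\end{proof}

By Theorem \ref{thm:rev}, the hardness statements of Theorems \ref{thm:generic} and \ref{thm:all} also hold for reversible reactions with one input and at most trimolecular steps.

\section{The smallest number of control inputs}\label{sec:min}

Any $\rank\gamma$ steps with independent vectors control a reaction for all rate coefficients \cite{DT}. The next theorem shows that, in the worst case, little more can be said in polynomial time. Recall that $R\ge\rank\gamma$.

\begin{Thm}\label{thm:gap}
Fix $0<\varepsilon<1$. For elementary reactions with exactly one initializer, it is $\exists\RR$-hard, and hence NP-hard, to distinguish the following cases.
\begin{enumerate}
\item There are positive rate coefficients for which every controlling input set has at least $R^{1-\varepsilon}$ elements.
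\item The initializer alone controls the reaction for all positive rate coefficients.
\end{enumerate}
\end{Thm}
\begin{proof}
Start with a system of quadratic equations, and take the scheme that the hardness proof of Theorem \ref{thm:all} assigns to it. Let its reaction have $R_1$ steps. Form the disjoint union of $N$ copies of the scheme, in the direct sum of their spaces, where $N=R_1^{\lceil1/\varepsilon\rceil}$. Let $E$ contain only the pairs that come from the copies. After renumbering this is a scheme. Its reaction has $R=NR_1$ steps, so $R^{1-\varepsilon}\le N$.

The pairs that join different copies are outside $E$, so every $S\in\cS_I$ is block diagonal. An input of type (R4) or (R5) restricts only the block of its own copy, and the other inputs restrict none.

If the quadratic system has no solution, then $\cS_{\{0\}}=0$ for all rate coefficients, and the second case holds. If it has a solution, choose the ratios in every copy according to it. A set of fewer than $N$ inputs then leaves some copy unrestricted, so $\cS_I\ne0$. By Lemma \ref{lem:laws} the first case holds.
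\end{proof}

For generic rate coefficients we obtain the following.

\begin{Thm}\label{thm:cover}
Deciding whether at most $K$ inputs make a given reaction generically controllable is NP-complete, also for elementary reactions. There is a constant $c>0$ such that, for elementary reactions, the smallest such $K$ cannot be approximated within a factor $c\log R$ in polynomial time unless $\mathrm P=\mathrm{NP}$.
\end{Thm}
\begin{proof}
A certificate consists of the input set and a small integer point at which $G\ne0$.

For hardness, let $\mathcal U$ be a family of sets covering $\{1,\dots,d\}$, and let $K_0$ be the size of a smallest subcover. List the unit vectors and, for each member of $\mathcal U$, the partial sums that lead to its indicator vector. Take $s=p$. Let $E$ contain all pairs except those with $m,l\le d$ and $m\ne l$. Then $\cS_{\{0\}}$ is the space of diagonal forms.

An input $\s X_m\to\s A_m$ makes the diagonal entries on the support of $v_m$ vanish, and this support lies in a member of $\mathcal U$. By Theorem \ref{thm:formula}, step $0$ and the $K_0$ steps given by a smallest subcover control the reaction.

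Conversely, a controlling set contains step $0$. Suppose that it has $K_4$ steps of type (R4) and $K_5$ of type (R5). Each of the latter imposes one linear equation, so the former leave at most $K_5$ points uncovered. This yields a subcover of size at most $K_4+K_5$. The smallest number of inputs is thus $K_0+1$ for all rate coefficients.

Set cover is NP-hard, even to approximate within a constant multiple of the logarithm of the instance size \cite{DS}. Since $R$ is polynomial in that size and $K_0+1\le2K_0$, both claims follow.
\end{proof}

\section{Examples}\label{sec:examples}

The smallest scheme with a cycle has $d=p=s=1$ and $E=\{(1,1)\}$. Its reaction is
\begin{gather*}
\s Y\to\s X,\qquad 2\s X\to2\s T,\qquad \s T+\s A\to\s X+\s B,\qquad \s X\xrightarrow{\kappa}\s A,\\
\s X+\s A\xrightarrow{\lambda}\s B+\s P,\qquad \s X+\s B\xrightarrow{\mu}\s A+\s Q .
\end{gather*}
The six step vectors are independent, the six reactant complexes are distinct, and every species is downstream of the only initializer. Nevertheless, if that step is the input, then
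\[
\tfrac12(x_{\s A}+x_{\s B})^2-\kappa\Big(\frac{x_{\s P}}{\lambda}+\frac{x_{\s Q}}{\mu}\Big)
\]
is constant along every trajectory. By Theorem \ref{thm:formula}, the distribution has dimension five instead of six, for all positive rate coefficients and states. Adding any one of the last three steps to the inputs makes the reaction controllable at every positive point. Adding the second and third steps changes nothing.

For an example that depends on the rate coefficients, take $d=p=2$, $s=4$ and $\Phi_3=\Phi_4=\{1,2\}$. Let $E$ contain all pairs except $(1,3)$, $(2,3)$ and $(2,4)$. The reaction has $21$ species and $24$ steps. The first two missing pairs give $Sc_3=0$, so $S$ is a multiple of $ww^\top$ with $w=(\kappa_{23},-\kappa_{13})^\top$. The third then gives $S=0$ unless $w\cdot c_4=0$. So step $0$ alone controls the reaction exactly when
\[
\kappa_{13}\kappa_{24}\ne\kappa_{14}\kappa_{23}.
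\]

\section{Discussion}\label{sec:discuss}

The choice of inputs for a mass action reaction is governed by more than its connections and its linear conservation laws. Catalytic cycles made of bimolecular steps create quadratic conservation laws, and whether such a law exists can depend on the kernel of an arbitrary symbolic matrix. Free rate coefficients do not prevent this, because the coefficients of the cycles are absorbed into the conserved quantity.

For the question raised in \cite{DT}, the outcome depends on what is assumed about the rate coefficients. If they are generic, a proposed input set can be tested in randomized polynomial time, but a deterministic polynomial test would solve Edmonds' problem, and the optimal set is NP-hard to find. If the answer must hold for all rate coefficients, testing is $\forall\RR$-complete, and no polynomial algorithm can approximate the optimal number of inputs within $(\rank\gamma)^{1-\varepsilon}$ unless $\mathrm P=\exists\RR$.

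These are worst-case results about the rank condition, and they leave room for simple criteria in special families. The elementary construction relies on irreversible cycles driven by one substrate, and the reversible one relies on trimolecular steps with direct catalysts. Neither applies to acyclic mechanisms, for which an exact criterion would be of interest. We also leave open whether the quasi-polynomial reduction in Theorem \ref{thm:generic} can be made polynomial.

\end{document}
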